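# Jointly Calm Losses: Proper Composite Representations without Separability or Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An improper loss can still estimate class probabilities if an invertible link decodes its minimizers. The calmness condition of Bao and Charoenphakdee (2025) guarantees such a link for convex losses that see only the probability reported for the true class. We remove both restrictions and prove a converse. A real-analytic multi-class loss with a full-rank Jacobian is strictly proper composite if and only if it is *jointly calm*. This condition consists of a sign condition on cofactors, the nonnegativity of one determinant, a boundary limit, and a test at one distribution. One more clause extends the characterization to twice continuously differentiable losses. For convex one-versus-rest losses, we give an explicit criterion that needs only first derivatives. It shows that, with four or more classes, a Lipschitz loss of this type is strictly proper composite only if it is already proper.

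## 1 INTRODUCTION

The choice of a loss decides what can be read from a trained classifier. Strictly proper losses make the class probability itself the optimal report (Savage, 1971; Gneiting and Raftery, 2007). Strictly proper *composite* losses carry the same information in other coordinates, so that an inverse link recovers the probability (Reid and Williamson, 2010; Williamson et al., 2016). Since losses are often designed with other goals in mind, one would like to recognize this property from the formula of a loss.

With two classes, it suffices to study a ratio of two derivatives (Reid and Williamson, 2010). With more classes, Saerens et al. (2002) derived necessary conditions on the link. Williamson et al. (2016) characterized the representation through supporting hyperplanes of the loss image; see also Cranko et al. (2019). That characterization compares each report with all others. Conditions on derivatives are known to suffice for particular families, including the focal loss (Charoenphakdee et al., 2021; Komisarenko and Kull, 2024) and a class of permutation-equivariant margin losses (Wang and Scott, 2024). Closest to our work, Bao and Charoenphakdee (2025, Theorem 11) gave a sufficient condition, *calmness*, for convex separable losses, where separable means that the loss for a class depends only on the corresponding coordinate of the report.

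Separability is a strong restriction. It excludes the Brier score, sums of binary losses over the classes, and losses with a penalty on the output, such as the confidence penalty (Pereyra et al., 2017). Some penalties also destroy convexity. Is there a form of calmness that applies to all of these and is necessary as well as sufficient?

We give such a condition in Section 3, after fixing notation in Section 2. Our main result (Theorem 4) assumes no separability, convexity, or symmetry, and it covers both probability reports and score vectors. Its second-order condition asks only that a determinant be nonnegative. Theorem 7 gives an explicit criterion for one-versus-rest losses and contains the earlier sufficient condition as a special case. Section 4 finds exact parameter ranges for several nonseparable families. Section 5 explains the geometry and credits the ideas that we borrow from it. Proofs are in Appendix A.

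## 2 BACKGROUND

There are $d\ge2$ classes, and $n:=d-1$. The probability simplex is $\triangle^d$, its vertices are $\mathbf e_y$, and its relative interior is $\triangle^d_+$. We identify $\triangle^d_+$ with an open subset of $\mathbb R^n$ through $\bar{\mathbf p}:=(p_1,\dots,p_n)$. The Jacobian is denoted by $\mathrm D$, and $0\cdot\infty:=0$.

**Conditional risk.** A loss $\boldsymbol\lambda$ assigns the penalty $\lambda_y(\mathbf r)$ to a report $\mathbf r\in\mathcal R$ when the class is $y$. Its conditional risk under $\mathbf p$ is
$$L_{\mathbf p}(\mathbf r):=\langle\mathbf p,\boldsymbol\lambda(\mathbf r)\rangle ,$$
and its Bayes risk is $\underline L(\mathbf p):=\inf_{\mathbf r}L_{\mathbf p}(\mathbf r)$.

**Proper composite loss.** Let $\mathcal P$ be $\triangle^d$ or $\triangle^d_+$. A loss $\boldsymbol\ell$ on $\mathcal P$ is *strictly proper* if $\langle\mathbf p,\boldsymbol\ell(\mathbf q)\rangle>\langle\mathbf p,\boldsymbol\ell(\mathbf p)\rangle$ for all distinct $\mathbf p,\mathbf q\in\mathcal P$.

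**Definition 1.** *A loss $\boldsymbol\lambda$ is* strictly proper composite (SPC) *over $\mathcal P$ if $\boldsymbol\lambda=\boldsymbol\ell\circ\boldsymbol\Phi$ for a strictly proper $\boldsymbol\ell$ and a homeomorphism $\boldsymbol\Phi:\mathcal R\to\mathcal P$, called the* inverse link.

Equivalently, $\boldsymbol\Phi^{-1}(\mathbf p)$ is the only minimizer of $L_{\mathbf p}$ for each $\mathbf p\in\mathcal P$. The representation is therefore unique when it exists. If $\mathcal R=\mathcal P=\triangle^d$, it restricts to a representation over $\triangle^d_+$, because homeomorphisms of the simplex preserve its interior.

## 3 PROPER COMPOSITE REPRESENTATION OF GENERAL LOSSES

### 3.1 Review of Calmness

The result that we extend is the following.

**Proposition 2** (Bao and Charoenphakdee, 2025, Theorems 10 and 11)**.** *Let $\lambda_y(\mathbf r)=\phi_y(r_y)$ on $\triangle^d$, where each $\phi_y$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$. Suppose that*
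$$\phi_y'<0,\qquad \phi_y''>0,\qquad \phi_y'(0+)=-\infty. \tag{1}$$
*Then $\boldsymbol\lambda$ is SPC, and the $y$-th coordinate of its inverse link is proportional to $1/\phi_y'(r_y)$.*

We first extend the formula for the link, and then the conditions (1).

### 3.2 Link Function from Cofactors

**Assumption 1.** *The report space $\mathcal R\subseteq\mathbb R^n$ is nonempty, open, and connected, and $\boldsymbol\lambda:\mathcal R\to\mathbb R^d$ is $C^2$.*

The main cases are $\mathcal R=\triangle^d_+$, the range of the softmax, and $\mathcal R=\mathbb R^n$. Define
$$m_y(\mathbf r):=\det\big[\,\mathrm D\boldsymbol\lambda(\mathbf r)\mid\mathbf e_y\,\big],\qquad 
\boldsymbol\Psi(\mathbf r):=\frac{\mathbf m(\mathbf r)}{\langle\mathbf m(\mathbf r),\mathbf 1\rangle}, \tag{2}$$
the latter wherever the denominator is nonzero. Since $\langle\mathbf m,\mathbf z\rangle=\det[\mathrm D\boldsymbol\lambda\mid\mathbf z]$, the vector $\mathbf m$ is nonzero exactly when $\mathrm D\boldsymbol\lambda$ has rank $n$, and it then spans the left kernel of $\mathrm D\boldsymbol\lambda$. Hence, wherever $\boldsymbol\Psi$ is defined,
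$$\nabla L_{\mathbf p}(\mathbf r)=\mathbf 0\iff\mathbf p=\boldsymbol\Psi(\mathbf r). \tag{3}$$
Our second-order quantity is the scalar
$$\kappa(\mathbf r):=\det\Big(\sum_{y=1}^d\Psi_y(\mathbf r)\,\nabla^2\lambda_y(\mathbf r)\Big).$$

For illustration, take $\lambda_y(\mathbf r)=f_y(r_y)+\sum_i g_i(r_i)$ on $\triangle^d_+$, with $f_y'<0$. A vector $\mathbf z$ is in the left kernel exactly when $z_yf_y'(r_y)+\langle\mathbf z,\mathbf 1\rangle g_y'(r_y)$ does not depend on $y$. If also $\langle\mathbf z,\mathbf 1\rangle=0$, this forces $\mathbf z=\mathbf 0$. Thus the rank is always $n$, and
$$\Psi_y=\frac{\nu+g_y'(r_y)}{-f_y'(r_y)},\qquad 
\kappa=\sum_y\prod_{i\ne y}h_i,\qquad h_i:=\Psi_if_i''(r_i)+g_i''(r_i), \tag{4}$$
where $\nu$ is fixed by $\sum_y\Psi_y=1$. The formula for $\kappa$ holds because the Hessian is the form $\sum_ih_i\xi_i^2$ restricted to $\sum_i\xi_i=0$. Setting $g_i=0$ gives the link of Proposition 2.

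### 3.3 Jointly Calm Losses

We write $\mathbf r\to\partial\mathcal R$ when $\mathbf r$ leaves every compact subset of $\mathcal R$.

**Definition 3.** *A loss satisfying Assumption 1 is* jointly calm *if the following hold.*

- **(C1)** *At every report, $m_1,\dots,m_d$ are nonzero and have a common sign.*
- **(C2)** *$\kappa\ge0$ on $\mathcal R$.*
- **(C3)** *$\min_y\Psi_y(\mathbf r)\to0$ as $\mathbf r\to\partial\mathcal R$.*
- **(C4)** *For some $\mathbf p^0\in\triangle^d_+$, the risk $L_{\mathbf p^0}$ has exactly one stationary point, and that point is a local minimizer.*

**Theorem 4.** *Let $\boldsymbol\lambda$ satisfy Assumption 1 and be real-analytic. The following are equivalent.*

1. *$\boldsymbol\lambda$ is jointly calm.*
2. *$\boldsymbol\lambda$ is SPC over $\triangle^d_+$, and $\mathrm D\boldsymbol\lambda$ has rank $n$ everywhere.*
3. *$\boldsymbol\lambda$ is SPC over $\triangle^d_+$, and for every $\mathbf p\in\triangle^d_+$, every stationary point of $L_{\mathbf p}$ is a global minimizer.*

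*In this case the inverse link is $\boldsymbol\Psi$. Without analyticity, the same conclusions hold if statement 1 also requires that $\boldsymbol\Psi$ be constant along no nonconstant $C^1$ curve.*

Conditions (C1)–(C3) take the roles of the three conditions in (1). Condition (C2) is much weaker than convexity: by itself, it allows a singular Hessian or any even number of negative eigenvalues. The theorem shows that, together with the other conditions, it excludes negative eigenvalues altogether.

**Remark 1** (Scope)**.** The rank condition holds for all losses covered by (4), including those of Proposition 2. By Theorem 4, the only SPC losses that it leaves out are those with spurious stationary points. Appendix B shows that neither the uniqueness in (C4) nor the extra clause for nonanalytic losses can be deleted.

In common situations, only the first three conditions need checking.

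**Proposition 5.** *Theorem 4 remains true with (C4) deleted in each of the following cases.*

*(a) $\mathcal R$ is $\triangle^d_+$ or $\mathbb R^n$, and for some $\mathbf p\in\triangle^d_+$ we have $L_{\mathbf p}(\mathbf r)\to\infty$ as $\mathbf r\to\partial\mathcal R$.*

*(b) $\mathcal R=\triangle^d_+$, each $\Psi_y(\mathbf r)$ tends to $0$ uniformly as $r_y\to0$, and $L_{\mathbf p}$ has a strict local minimizer for some $\mathbf p\in\triangle^d_+$.*

The closed simplex can be treated face by face. For a set $S$ of at least two classes, let $\boldsymbol\lambda^S$ be the restriction of $(\lambda_y)_{y\in S}$ to the reports with support $S$.

**Corollary 6.** *Let $\boldsymbol\lambda:\triangle^d\to[0,\infty]^d$ be continuous, and let every $\boldsymbol\lambda^S$ be finite and real-analytic with a full-rank Jacobian. Then $\boldsymbol\lambda$ is SPC over $\triangle^d$ with a support-preserving inverse link if and only if every $\boldsymbol\lambda^S$ is jointly calm and their transforms (2), together with the identity on the vertices, form a continuous map on $\triangle^d$.*

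### 3.4 One-versus-rest Losses

A more explicit criterion is available for sums of convex binary losses,
$$\lambda_y(\mathbf r)=\phi_y(r_y)+\sum_{i\ne y}\chi_i(r_i),\qquad\mathbf r\in\triangle^d. \tag{5}$$

**Assumption 2.** *The functions $\phi_y,\chi_y:[0,1]\to[0,\infty]$ are continuous and convex, and they are finite and $C^1$ on $(0,1)$. Moreover, $\phi_y$ is strictly convex, $\phi_y'<0$, and $\chi_y'(0+)=0$.*

If the $\chi_y$ have a common slope $c>0$ at zero, we can subtract $ct$ from all $\phi_y(t)$ and $\chi_y(t)$ and restore nonnegativity by adding constants. This changes (5) only by a constant. Define
$$w_y:=\frac1{\chi_y'-\phi_y'},\qquad\eta_y:=\frac{\chi_y'}{\chi_y'-\phi_y'}.$$
The function $\eta_y$ is nondecreasing, and it is strictly increasing wherever it is positive. It extends continuously to $[0,1]$ with $\eta_y(0)=0$.

**Theorem 7.** *Let $d\ge3$. Under Assumption 2, the loss (5) is SPC over $\triangle^d$ if and only if, for every class $y$,*
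$$\sum_{i\ne y}\eta_i(r_i)\le1\quad\text{for all }\mathbf r\in\triangle^d\text{ with }r_y=0, \tag{6}$$
*and equality holds for all such $\mathbf r$ whenever $\phi_y'(0+)$ is finite. The condition is also sufficient for $d=2$. The inverse link preserves supports, and on the support of a non-vertex report it is*
$$\Psi_i(\mathbf r)=\eta_i(r_i)+\nu\,w_i(r_i), \tag{7}$$
*where $\nu$ is fixed by normalization.*

**Remark 2** (The separable case)**.** If all $\chi_y$ vanish, so do all $\eta_y$, and the criterion becomes $\phi_y'(0+)=-\infty$. This recovers Proposition 2. Bao and Charoenphakdee (2025, Theorem 11) also state that $C^2$ partial losses are necessary for a representation. That clause does not hold: $\phi_y(t)=1-\sqrt t+\max\{0,\frac12-t\}^2$ is not $C^2$, yet it satisfies Theorem 7.

Outside the separable class, equality in (6) is an alternative to an infinite slope. With enough classes, this alternative is rigid.

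**Corollary 8.** *Let $d\ge4$, let Assumption 2 hold, and let $\phi_y'(0+)$ be finite for at least two classes. Then the loss (5) is SPC over $\triangle^d$ if and only if it is strictly proper.*

## 4 EXAMPLES

Table 1 collects our results for nonseparable losses. The last three rows are treated in Appendix B.

**Table 1:** Exact conditions for being SPC over $\triangle^d$. Here $Q:=\|\mathbf r\|_2^2$.

| Loss | $\lambda_y(\mathbf r)$ | Range | SPC |
|---|---|---|---|
| Quadratic penalty | $-\log r_y+\beta Q/2$ | $\beta\in\mathbb R$ | iff $-2\le\beta\le1$ |
| One-versus-rest focal | $-(1-r_y)^\gamma\log r_y-\sum_{i\ne y}r_i^\gamma\log(1-r_i)$ | $\gamma>0$ | always |
| Minkowski | $(1-r_y)^\gamma+\sum_{i\ne y}r_i^\gamma$ | $\gamma>1$ | iff $d\le3$ or $\gamma=2$ |
| Euclidean power | $\Vert\mathbf r-\mathbf e_y\Vert_2^\gamma$ | $\gamma>0$ | iff $\gamma>1$ |
| Wrong-class penalty | $-\log r_y-\beta\sum_{i\ne y}\log(1-r_i)$ | $\beta\ge0$ | always |
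| Confidence penalty | $-\log r_y+\beta\sum_ir_i\log r_i$ | $\beta>0$ | never |
| Dice-type | $1-2r_y/(1+Q)$ | $d\ge3$ | never |

### 4.1 Log Loss with a Quadratic Penalty

This loss is nonconvex when $\beta<0$ and $d\ge3$. By (4),
$$\Psi_y=r_y\big(1+\beta(r_y-Q)\big),\qquad h_y=\frac{1-\beta Q+2\beta r_y}{r_y}.$$
On $\triangle^d_+$ we have $-1<r_y-Q\le1/4$, and the lower bound is approached near the other vertices. Thus (C1) fails for $\beta>1$, while (C1) and (C3) hold for $-2\le\beta\le1$. For $0\le\beta\le1$, all $h_y$ are positive, which gives (C2).

For $\beta<0$, write $h_y=2|\beta|(a-r_y)/r_y$ with $a:=1/(2|\beta|)+Q/2$. Suppose that $|\beta|\le2$, and let $t=r_1$ and $s=r_2$ be the largest and second largest coordinates. Then $a\ge\frac14+\frac12(t^2+s^2)\ge s$. For $\sum_y\xi_y=0$, the Cauchy–Schwarz inequality gives
$$\sum_y\frac{a-r_y}{r_y}\xi_y^2\ge\Big(\frac{a-t}t+\frac{a-s}{1-t}\Big)\xi_1^2\ge\frac{(1-2t)^2+2(t-s)^2}{4t(1-t)}\,\xi_1^2\ge0 .$$
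Hence (C2) holds on the whole range $-2\le\beta\le1$, and Proposition 5(a) applies. Every face carries a loss of the same form, and $\boldsymbol\Psi$ is polynomial. After adding a constant to make the loss nonnegative, Corollary 6 extends the result to $\triangle^d$.

If $\beta<-2$, then $h_1,h_2<0$ near $(\frac12,\frac12,0,\dots,0)$, so the interior reports there minimize no risk. At the endpoint $\beta=-2$, the determinant on each edge vanishes at its midpoint. The exact range therefore uses the weak inequality in (C2).

### 4.2 One-versus-rest Focal Loss

Take the focal function $\phi(t)=-(1-t)^\gamma\log t$ (Lin et al., 2017) and $\chi(t)=\phi(1-t)$. The function $\phi$ satisfies (1) (Bao and Charoenphakdee, 2025, Section 4.2), and $\chi'(0+)=0$. It remains to verify (6). Put
$$A(t):=-t\phi'(t)=(1-t)^\gamma\big(1+\gamma B(t)\big),\qquad B(t):=\frac{-t\log t}{1-t}.$$
From $1-t\le-\log t\le(1-t)/t$ we obtain $0\le B'(t)\le1/t$. Therefore $(\log A)'(t)\le\gamma/t-\gamma/(1-t)$, so $A(t)/A(1-t)$ is nonincreasing. This ratio equals $1$ at $t=1/2$. The identity
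$$\frac t{\eta(t)}=1+(1-t)\Big(\frac{A(t)}{A(1-t)}-1\Big)$$
then shows that $\eta(t)/t$ is nondecreasing and at most $1$ on $(0,\frac12]$.

This proves (6) when all coordinates are at most $1/2$. If instead $r_1>1/2$, then $\sum_{i\ge2}\eta(r_i)\le\eta(1-r_1)=1-\eta(r_1)$. The loss is thus SPC for every $d$ and $\gamma>0$.

### 4.3 Minkowski Loss

Here $\phi'(0+)$ is finite and
$$\eta(t)=\frac{t^{\gamma-1}}{t^{\gamma-1}+(1-t)^{\gamma-1}}.$$
Since $\eta(t)+\eta(1-t)=1$, equality holds in (6) for $d\le3$. For $d\ge4$, equality requires $\eta(1/3)=1/3$, which means $\gamma=2$. That case is the Brier score.

### 4.4 Euclidean Power Loss

Solving $\sum_yp_y\|\mathbf r-\mathbf e_y\|_2^{\gamma-2}(\mathbf r-\mathbf e_y)=\mathbf 0$ gives
$$\Psi_y\propto r_y\|\mathbf r-\mathbf e_y\|_2^{2-\gamma},$$
so (C1) holds. For $\gamma>1$, strict convexity gives (C2) and (C4). Near $\mathbf e_j$, we have $\Psi_y/\Psi_j=O(\|\mathbf r-\mathbf e_j\|_2^{\gamma-1})$ for $y\ne j$. Hence $\boldsymbol\Psi$ extends continuously and preserves supports. This gives (C3) on every face, and Corollary 6 applies. For $\gamma\ne2$ the loss is Lipschitz and improper, so Corollary 8 depends on the form (5).

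For $\gamma\le1$, the triangle inequality for the metric $\|\cdot\|_2^\gamma$ shows that $\mathbf e_1$ minimizes $L_{\mathbf p}$ whenever $p_1\ge1/2$. The loss is then not SPC.

## 5 A GEOMETRIC VIEW OF JOINT CALMNESS

A full-rank loss is an immersed hypersurface of $\mathbb R^d$, and probabilities act as its normal vectors (Williamson, 2014; Pacheco and Williamson, 2023). Up to normalization, $\boldsymbol\Psi$ is its Gauss map and $\kappa$ is its Gauss–Kronecker curvature.

If $\boldsymbol\Psi$ is already known to be locally injective, classical tools are available. Hadamard's global inverse theorem turns (C3) into bijectivity, and Ball (1980) derives strict convexity from a locally injective gradient and one locally supporting hyperplane. For strongly convex objectives, related parametrizations of minimizers by the simplex appear in multi-objective optimization (Hamada et al., 2020). The proof of Proposition 2 also works with a nonvanishing Jacobian determinant.

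An exact criterion must allow $\kappa$ to vanish, as Section 4.1 shows, so local injectivity has to be proved. Our model is the theorem of Chern and Lashof (1957) that a closed hypersurface is convex if its curvature does not change sign and its Gauss map has degree $\pm1$. We borrow their idea of counting stationary points by the degree.

On a closed hypersurface, compactness supplies a minimizer in every direction. A loss surface need not be compact, and its only stationary point could be a saddle. Lemma 10 below resolves this by carrying a local minimizer from one distribution to all others, in the spirit of continuation in Conley (1978).

## 6 CONCLUSION

Joint calmness characterizes the strictly proper composite losses among all analytic losses of full rank, and one more clause covers $C^2$ losses. For convex one-versus-rest losses, the criterion is an inequality on the facets of the simplex. We do not obtain a derivative-based criterion for general nonsmooth or rank-deficient losses. Verifying (C2) for a particular loss may also take work, since it is an inequality over the whole report space.

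## A PROOFS

A continuous map is *topologically proper* if preimages of compact sets are compact. Under (C1), condition (C3) says exactly that $\boldsymbol\Psi:\mathcal R\to\triangle^d_+$ is topologically proper. We use the following known facts.

**Lemma 9** (Outerelo and Ruiz, 2009, for (a); Amann, 1982, for (b))**.**

*(a) A topologically proper map $\boldsymbol\Phi:U\to U'$ between open subsets of $\mathbb R^n$, with $U'$ connected, has an integer degree that is invariant under topologically proper homotopies. For any $\mathbf p\in U'$, it equals the Brouwer degree at $\mathbf p$ on any relatively compact open neighborhood of $\boldsymbol\Phi^{-1}(\mathbf p)$. If $\boldsymbol\Phi$ is $C^1$, its regular values are dense, and the degree is the sum of $\operatorname{sign}\det\mathrm D\boldsymbol\Phi$ over the preimages of any regular value.*

*(b) Let $f$ be $C^1$. The local degree of $\nabla f$ is $1$ at an isolated stationary point that is a local minimizer. If $f:\mathbb R^n\to\mathbb R$ tends to $\infty$ at infinity and its stationary set is bounded, then $\nabla f$ has degree $1$ at $\mathbf 0$ on all large balls.*

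A *well* of $f:\mathcal R\to\mathbb R$ is a bounded open set $V$ with $\overline V\subset\mathcal R$ that contains a point where $f<\min_{\partial V}f$. Every well of a continuous function contains a local minimizer. Conversely, a small ball around a strict local minimizer is a well.

**Lemma 10.** *Let Assumption 1, (C1), and (C3) hold. Suppose that $L_{\mathbf p}$ has exactly one stationary point for all $\mathbf p$ in a dense set $O\subseteq\triangle^d_+$. If $L_{\mathbf p}$ has a well for one $\mathbf p\in\triangle^d_+$, then it has a well for every $\mathbf p\in\triangle^d_+$.*

*Proof.* Let $W\subseteq\triangle^d_+$ be the set of distributions whose risk has a well. It is nonempty, and it is open because $\boldsymbol\lambda$ is bounded on the closure of a well. Since $\triangle^d_+$ is connected, it suffices to prove that $W$ is relatively closed.

Let $\mathbf p\in\overline W\cap\triangle^d_+$. Take a compact neighborhood $P\subset\triangle^d_+$ of $\mathbf p$, and let $K:=\boldsymbol\Psi^{-1}(P)$, which is nonempty and compact. Choose $\rho>0$ so that the closure of
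$$N:=\{\mathbf r\in\mathbb R^n\mid\operatorname{dist}(\mathbf r,K)<2\rho\}$$
lies in $\mathcal R$. By (3) and compactness, there is $\alpha>0$ such that
$$\|\nabla L_{\mathbf q}(\mathbf r)\|_2\ge\alpha\quad\text{for }\mathbf q\in P,\ \mathbf r\in\overline N,\ \operatorname{dist}(\mathbf r,K)\ge\rho. \tag{8}$$
As $W$ is open and $O$ is dense, we can choose $\mathbf q\in W\cap O\cap P$ with $|L_{\mathbf q}-L_{\mathbf p}|<\alpha\rho/2$ on $\overline N$. Put $f:=L_{\mathbf q}$. Its only stationary point $\mathbf s$ lies in $K$ and is a local minimizer because $f$ has a well. It is strict, since nearby points with the same value would also be stationary.

Consider the flow $\dot{\mathbf r}=-\nabla f(\mathbf r)$. A forward trajectory that stays in $\overline N$ exists for all time. Its limit points are stationary, so it converges to $\mathbf s$. Let $U$ be the set of points whose forward trajectory stays in $N$. A strict local minimizer is Lyapunov stable, so $U$ contains a neighborhood of $\mathbf s$. Every trajectory from $U$ enters that neighborhood in finite time. Continuous dependence on the initial point therefore shows that $U$ is open.

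Now let $\mathbf z\in\overline U\setminus U$. By continuous dependence, its trajectory stays in $\overline N$. Since $\mathbf z\notin U$, the trajectory is at distance $2\rho$ from $K$ at some time, and afterwards it converges to $\mathbf s\in K$. It thus travels a length of at least $\rho$ within the region in (8). Along the flow, $f$ decreases by $\|\nabla f\|_2$ per unit length, so
$$f(\mathbf z)\ge f(\mathbf s)+\alpha\rho .$$

It follows that $f\ge f(\mathbf s)+\alpha\rho$ on the boundary of the open set
$$V:=\{\mathbf r\in U\mid f(\mathbf r)<f(\mathbf s)+\alpha\rho\},$$
which contains $\mathbf s$. By the choice of $\mathbf q$, we have $\min_{\partial V}L_{\mathbf p}>L_{\mathbf p}(\mathbf s)$. Hence $\mathbf p\in W$. □

*Proof of Theorem 4.* We begin with the **equivalence of statements 2 and 3**. Let $\boldsymbol\Phi$ be the inverse link. Each $\mathbf r$ minimizes $L_{\boldsymbol\Phi(\mathbf r)}$, so $\boldsymbol\Phi(\mathbf r)$ lies in the left kernel of $\mathrm D\boldsymbol\lambda(\mathbf r)$. If the rank is $n$, this kernel is a line, and $\mathbf r$ is stationary for no other distribution. If the rank is smaller, the kernel contains some $\mathbf z\neq\mathbf 0$ with $\langle\mathbf z,\mathbf 1\rangle=0$. For small $\varepsilon>0$, the report $\mathbf r$ is then stationary, but not optimal, under $\boldsymbol\Phi(\mathbf r)+\varepsilon\mathbf z$.

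Next we prove the **necessity of joint calmness**. Under statement 2, $\mathbf m(\mathbf r)$ is a nonzero multiple of $\boldsymbol\Phi(\mathbf r)$. This gives (C1) and $\boldsymbol\Psi=\boldsymbol\Phi$. The Hessian at a minimizer is positive semidefinite, which gives (C2). Since $\boldsymbol\Psi$ is a homeomorphism, (C3), (C4), and the clause on curves also hold.

For **sufficiency**, assume statement 1. Define $\mathbf x:=(\lambda_1-\lambda_d,\dots,\lambda_n-\lambda_d)$, so that $L_{\mathbf p}=\lambda_d+\langle\bar{\mathbf p},\mathbf x\rangle$. Subtracting the last row of $[\mathrm D\boldsymbol\lambda\mid\mathbf 1]$ from the other rows gives $\det\mathrm D\mathbf x=\langle\mathbf m,\mathbf 1\rangle$. This is nonzero by (C1), and its sign is constant because $\mathcal R$ is connected. By (3),
$$\nabla L_{\mathbf p}(\mathbf r)=\mathrm D\mathbf x(\mathbf r)^\top\big(\bar{\mathbf p}-\bar{\boldsymbol\Psi}(\mathbf r)\big). \tag{9}$$
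Differentiating in $\mathbf r$ and then setting $\mathbf p=\boldsymbol\Psi(\mathbf r)$ yields
$$\kappa=(-1)^n\,(\det\mathrm D\mathbf x)\,J,\qquad J:=\det\mathrm D\bar{\boldsymbol\Psi}.$$
Thus $J$ does not change sign, by (C2).

Every report has a neighborhood that $\mathbf x$ maps diffeomorphically onto an open ball. We call such a neighborhood a *chart*. On a chart, $\lambda_d=F\circ\mathbf x$ for a $C^2$ function $F$ on the ball, and
$$L_{\mathbf p}=F(\mathbf x)+\langle\bar{\mathbf p},\mathbf x\rangle,\qquad\bar{\boldsymbol\Psi}=-\nabla F(\mathbf x). \tag{10}$$

*Step 1: counting stationary points.* By (C4), $\mathbf p^0$ has a single preimage $\mathbf r^0$ under $\boldsymbol\Psi$. By (10) and Lemma 9(b), the local degree of $\boldsymbol\Psi$ there is $\pm1$. Moreover, $\mathbf r^0$ is a strict local minimizer because it is an isolated stationary point. Hence
$$|\deg\boldsymbol\Psi|=1,\quad\text{and }L_{\mathbf p}\text{ has a well for some }\mathbf p\in\triangle^d_+. \tag{11}$$
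The rest of the proof uses (C4) only through (11).

Since $J$ does not change sign, Lemma 9(a) shows that every regular value has exactly one preimage. By Lemma 10, every $L_{\mathbf p}$ with $\mathbf p\in\triangle^d_+$ has a well. In particular, $\boldsymbol\Psi$ is surjective, and the preimage of each regular value $\mathbf p$ is a local minimizer of $L_{\mathbf p}$.

*Step 2: convexity on charts.* We claim that $\{J\ne0\}$ is dense in $\mathcal R$. In the analytic case, this holds because $J$ is analytic and, by Step 1, not identically zero. In the $C^2$ case, suppose that $J$ vanishes on a nonempty open set. On the open subset where the rank of $\mathrm D\bar{\boldsymbol\Psi}$ is largest, the constant rank theorem gives a nonconstant $C^1$ curve in a level set of $\boldsymbol\Psi$. This is excluded by assumption.

Near a point with $J\ne0$, the map $\boldsymbol\Psi$ is a diffeomorphism. Such a point is therefore a limit of preimages of regular values. At each of these preimages, Step 1 and (10) give $\nabla^2F\succeq0$. By density and continuity, $F$ is convex on the ball of every chart.

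*Step 3: strict convexity on charts.* Suppose that some $F$ is not strictly convex. It is then affine on a segment $\{\mathbf x^0+t\mathbf v\mid0\le t\le\varepsilon\}$ with $\mathbf v\ne\mathbf 0$ and $\varepsilon>0$. The tangent plane at the midpoint supports $F$ along the whole segment, so $\nabla F$ is constant there. Hence $\boldsymbol\Psi$ has a constant value $\mathbf p$ on the corresponding curve $\mathbf r(t)$. In the $C^2$ case, this is already a contradiction.

In the analytic case, the curve solves the analytic differential equation
$$\dot{\mathbf r}=\mathrm D\mathbf x(\mathbf r)^{-1}\mathbf v$$
on $\mathcal R$. Extend it to its maximal forward interval $[0,T)$. The solution is analytic, so $\boldsymbol\Psi(\mathbf r(t))=\mathbf p$ on the whole interval. It therefore stays in the compact set $\boldsymbol\Psi^{-1}(\mathbf p)$, which forces $T=\infty$. But $\mathbf x(\mathbf r(t))=\mathbf x^0+t\mathbf v$ is unbounded, whereas $\mathbf x$ is bounded on that compact set. This contradiction shows that every $F$ is strictly convex.

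*Step 4: invertibility.* By Step 3 and (10), $\boldsymbol\Psi$ is locally injective. It is thus open, by invariance of domain. If two distinct reports had the same image, the images of disjoint neighborhoods of them would share a regular value, contrary to Step 1. So $\boldsymbol\Psi$ is a homeomorphism onto $\triangle^d_+$.

*Step 5: strict properness.* Put $\boldsymbol\ell:=\boldsymbol\lambda\circ\boldsymbol\Psi^{-1}$ and $H(\mathbf p):=\langle\mathbf p,\boldsymbol\ell(\mathbf p)\rangle$. If $U$ is a chart and $\mathbf p\in\boldsymbol\Psi(U)$, then $\boldsymbol\Psi^{-1}(\mathbf p)$ is the only minimizer of $L_{\mathbf p}$ on $U$, by Step 3 and (10). Thus
$$\langle\mathbf p,\boldsymbol\ell(\mathbf q)\rangle>H(\mathbf p)\quad\text{for distinct }\mathbf p,\mathbf q\in\boldsymbol\Psi(U). \tag{12}$$
On any ball in $\boldsymbol\Psi(U)$, the function $H$ therefore has, at each point, an affine majorant that touches it only at that point. So $H$ is locally strictly concave, and hence strictly concave on the convex set $\triangle^d_+$. A local supporting affine function of a concave function supports it globally. By strict concavity, it touches at only one point. Thus (12) holds for all distinct $\mathbf p,\mathbf q\in\triangle^d_+$. Finally, (C1) gives full rank, so statement 2 follows. □

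*Proof of Proposition 5.* It suffices to derive (11) from (C1) and (C3).

For (a), a softmax reparametrization lets us assume that $\mathcal R=\mathbb R^n$. This changes the degree by at most a sign. A large ball is a well of $L_{\mathbf p}$. The stationary set is compact by (C3), so $\nabla L_{\mathbf p}$ has degree $1$ on a large ball by Lemma 9(b). The maps
$$\mathbf r\mapsto\mathrm D\mathbf x(\tau\mathbf r)^\top\big(\bar{\mathbf p}-\bar{\boldsymbol\Psi}(\mathbf r)\big),\qquad\tau\in[0,1],$$
all have the same zeros. By (9), they join $\nabla L_{\mathbf p}$ to a fixed invertible linear image of $\bar{\mathbf p}-\bar{\boldsymbol\Psi}$. Hence $|\deg\boldsymbol\Psi|=1$.

For (b), the $y$-th coordinate of $(1-\tau)\boldsymbol\Psi(\mathbf r)+\tau\mathbf r$ tends to $0$ with $r_y$, uniformly in $\tau\in[0,1]$. This homotopy to the identity is topologically proper, so $\deg\boldsymbol\Psi=1$. The strict local minimizer supplies a well. □

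The results on the closed simplex need one more observation.

**Lemma 11.** *Let $\boldsymbol\lambda:\triangle^d\to[0,\infty]^d$ be continuous and finite on $\triangle^d_+$. Every $L_{\mathbf p}$ attains a finite minimum, and the set of pairs $(\mathbf p,\mathbf r)$ such that $\mathbf r$ minimizes $L_{\mathbf p}$ is closed.*

*Proof.* The risk is continuous in $\mathbf r$ and jointly lower semicontinuous in $(\mathbf p,\mathbf r)$. Compactness gives the first claim. If optimal pairs $(\mathbf p^k,\mathbf r^k)$ converge to $(\mathbf p,\mathbf r)$, then for every $\mathbf s\in\triangle^d_+$,
$$L_{\mathbf p}(\mathbf r)\le\liminf_kL_{\mathbf p^k}(\mathbf r^k)\le\lim_kL_{\mathbf p^k}(\mathbf s)=L_{\mathbf p}(\mathbf s).$$
Continuity extends the inequality to all $\mathbf s\in\triangle^d$. □

*Proof of Corollary 6.* A support-preserving representation restricts to a representation on every open face. Necessity therefore follows from Theorem 4.

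Conversely, Theorem 4 makes the combined map $\boldsymbol\Psi$ a bijection of each open face. It is thus a continuous bijection of $\triangle^d$, and hence a homeomorphism. Every interior report $\mathbf r$ minimizes $L_{\boldsymbol\Psi(\mathbf r)}$ over $\triangle^d_+$, and so over $\triangle^d$ by continuity. Lemma 11 extends this to all reports. In particular, on the open face with support $S$, the function $\underline L$ equals the Bayes risk of $\boldsymbol\lambda^S$, which is strictly concave by Step 5 above.

Suppose that $\mathbf r$ also minimizes $L_{\mathbf p}$ for some $\mathbf p\ne\boldsymbol\Psi(\mathbf r)$. Then $\mathbf r$ is optimal along the segment between these two distributions, so $\underline L$ is affine on that segment. The interior of the segment lies in a single open face, which contradicts strict concavity. □

*Proof of Theorem 7.* The risk is a sum of convex functions of one coordinate each:
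$$L_{\mathbf p}(\mathbf r)=\sum_i\big[p_i\phi_i(r_i)+(1-p_i)\chi_i(r_i)\big].$$
The $i$-th summand has derivative $(\eta_i-p_i)/w_i$ on $(0,1)$ and right derivative $p_i\phi_i'(0+)$ at zero. Hence a non-vertex report $\mathbf r$ with support $S$ minimizes $L_{\mathbf p}$ if and only if some $\nu\in\mathbb R$ satisfies
$$p_i=\eta_i(r_i)+\nu w_i(r_i)\quad(i\in S),\qquad\nu\ge p_y|\phi_y'(0+)|\quad(y\notin S). \tag{13}$$

For **necessity**, let $\mathbf r$ lie in the relative interior of the facet $r_y=0$. Since $d\ge3$, it is not a vertex. It is optimal for exactly one $\mathbf p$, and (13) gives $\nu\ge0$. Therefore $\sum_{i\ne y}\eta_i(r_i)\le\sum_{i\ne y}p_i\le1$.

Suppose that $\phi_y'(0+)$ is finite and $\sum_{i\ne y}\eta_i(r_i)<1$. For every small $\varepsilon\ge0$, the choices
$$p_y=\varepsilon,\qquad\nu=\frac{1-\varepsilon-\sum_{i\ne y}\eta_i(r_i)}{\sum_{i\ne y}w_i(r_i)}$$
then define a distribution satisfying (13). This contradicts uniqueness. Both conclusions extend to the closed facet by continuity.

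For **sufficiency**, let $\boldsymbol\Psi$ fix the vertices. At any other report, define it by (7) on the support and by zero elsewhere. We prove three claims.

*The map $\boldsymbol\Psi$ takes values in $\triangle^d$ and preserves supports.* Suppose that $\mathbf r$ is not a vertex and that $\Psi_y(\mathbf r)\le0$ although $r_y>0$. Then $\nu\le0$, so
$$1\le\sum_{i\ne y}\Psi_i(\mathbf r)\le\sum_{i\ne y}\eta_i(r_i).$$
Choose $i\ne y$ with $\eta_i(r_i)>0$ and move the mass $r_y$ to coordinate $i$. The last sum strictly increases, contrary to (6).

*Each $\mathbf r$ minimizes $L_{\boldsymbol\Psi(\mathbf r)}$.* For a vertex, this follows because the $\phi_y$ decrease and the $\chi_y$ do not decrease. For any other report, the equalities in (13) hold by definition. If some coordinate is zero, then (6) gives $\nu\ge0$, which is the remaining requirement.

*If $\mathbf r$ minimizes $L_{\mathbf p}$, then $\mathbf p=\boldsymbol\Psi(\mathbf r)$.* By (13) and normalization, it suffices to exclude a class $y$ with $r_y=0<p_y$. Suppose that there is one. If $\mathbf r$ is not a vertex, (13) forces $\phi_y'(0+)$ to be finite and $\nu>0$. Equality in (6) then gives $\sum_{i\in S}p_i>1$, which is impossible. If $\mathbf r=\mathbf e_j$, the derivative of the risk toward $\mathbf e_y$ must satisfy
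$$p_y\phi_y'(0+)-p_j\phi_j'(1-)-(1-p_j)\chi_j'(1-)\ge0 .$$
The first term is negative, the second is finite, and the third is nonpositive. So $\phi_y'(0+)$ and $\chi_j'(1-)$ are finite, and $\phi_j'(1-)<0$. Hence $\eta_j(1)<1$, which contradicts equality in (6) at $\mathbf e_j$.

The graph of $\boldsymbol\Psi$ thus consists exactly of the optimal pairs. By Lemma 11 and compactness, $\boldsymbol\Psi$ is surjective and continuous. Two reports with the same image $\mathbf p$ both minimize $L_{\mathbf p}$ and have the support of $\mathbf p$. The risk is strictly convex on that open face, so they coincide. Therefore $\boldsymbol\Psi$ is a homeomorphism, and the loss is SPC. □

*Proof of Corollary 8.* A strictly proper loss is SPC with the identity link. Conversely, let the loss be SPC, and let $\phi_y'(0+)$ be finite. For distinct classes $i,j,k$ other than $y$, Theorem 7 gives
$$\eta_i(a)+\eta_j(b)+\eta_k(1-a-b)=1\qquad(a,b\ge0,\ a+b\le1).$$
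Comparing $(a,b)$ with $(a+b,0)$ yields $\eta_i(a)+\eta_j(b)=\eta_i(a+b)$. Taking $a=0$ shows that $\eta_i=\eta_j$, so this function is additive. It is continuous and satisfies $\eta_i(1)=1$, so it is the identity.

Thus $\eta_i$ is the identity for every $i\ne y$. A second class with a finite slope gives the same conclusion for $\eta_y$. In (7) we then have $\nu=0$ and $\boldsymbol\Psi(\mathbf r)=\mathbf r$. □

## B FURTHER EXAMPLES AND COUNTEREXAMPLES

**Example 1** (Wrong-class penalty)**.** Let $\phi(t)=-\log t$ and $\chi(t)=-\beta\log(1-t)$. After the normalization described below Assumption 2, we have $\eta(t)=\beta t^2/(\beta t+1-t)\le t$. Hence (6) holds. Since $\phi'(0+)=-\infty$, the loss is SPC.

**Example 2** (Confidence penalty)**.** By (4),
$$\Psi_y=r_y\Big(1+\beta\log r_y-\beta\sum_ir_i\log r_i\Big).$$
This is negative for small $r_y$. The rank is full and (C1) fails, so the loss is not SPC.

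**Example 3** (Dice-type loss)**.** A vector $\mathbf z$ is in the left kernel exactly when $\mathbf z=c\,\mathbf r+\mu\mathbf 1$ for some $\mu$, where $c=2\langle\mathbf z,\mathbf r\rangle/(1+Q)$. Substitution gives $\mu=c(1-Q)/2$. The rank is therefore full, and $\Psi_y\propto r_y+(1-Q)/2$. For $d\ge3$, all coordinates stay bounded away from zero near $(\frac12,\frac12,0,\dots,0)$, so (C3) fails.

**Example 4** (Uniqueness in (C4) is needed)**.** This construction is modeled on the nonconvex hypersurfaces of nonnegative curvature in Chern and Lashof (1958). For $d=4$ and $\mathbf r\in\mathbb R^3\setminus\{\mathbf 0\}$, set
$$\lambda_4=(\|\mathbf r\|_2-1)^2-\tfrac14(r_1+r_2+r_3),\qquad\lambda_i=\lambda_4+r_i\quad(i\le3).$$
Then
$$\bar{\boldsymbol\Psi}=\tfrac14\mathbf 1-2(\|\mathbf r\|_2-1)\frac{\mathbf r}{\|\mathbf r\|_2},\qquad\kappa=\frac{8(\|\mathbf r\|_2-1)^2}{\|\mathbf r\|_2^2}.$$
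Take $\mathcal R:=\boldsymbol\Psi^{-1}(\triangle^4_+)$. This open set lies in $\{\frac12<\|\mathbf r\|_2<\frac32\}$. It is connected because it meets every ray from the origin in an interval that crosses the unit sphere. The loss is analytic and satisfies (C1)–(C3). Every report with $\|\mathbf r\|_2>1$ is a strict local minimizer of $L_{\boldsymbol\Psi(\mathbf r)}$. Nevertheless, the whole unit sphere minimizes the risk under the uniform distribution, so the loss is not SPC.

**Example 5** (The clause on curves is needed)**.** Let $d=2$ and $\mathcal R=\mathbb R$. Choose a $C^\infty$ surjection $u:\mathbb R\to(0,1)$ that is constant on $[0,1]$ and strictly decreasing elsewhere. Put $\lambda_2(r)=-\int_0^ru$ and $\lambda_1(r)=\lambda_2(r)+r$. Then $\Psi_1=u$ and $\kappa=-u'\ge0$, and the loss is jointly calm. All reports in $[0,1]$ minimize the same risk, so it is not SPC.
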